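# Minimum-Information Control and Filtering of Nonlinear Diffusions: A Sharp Three-Quarter-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon control of a nonlinear diffusion when each nat of information reaching the controller costs $2\alpha$. Every causal sensing mechanism is allowed. We assume that the plant is control-affine and uniformly elliptic, that the cost is quadratic in the input, and that the coefficients and the full-information optimal feedback law are smooth with bounded state derivatives. The Jacobian of that law must have uniformly full row rank. Mean-square filtering is a special case. We prove that, as $\alpha\to0$, the optimal value is
$$J^\star+2K_1\alpha^{1/2}+K_2(4\alpha/3)^{3/4}+o(\alpha^{3/4}),$$
with closed-form constants in every state and input dimension. The term of order $\alpha^{3/4}$ has no counterpart in linear-quadratic-Gaussian problems. It is the price of telling the controller which filter gain to use, and we determine exactly when it vanishes. The expansion is attained by a Gaussian feedback channel, two nested filters and an asymptotically negligible digital link.

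**Index Terms.** Nonlinear filtering, directed information, causal rate-distortion theory, stochastic optimal control, stochastic averaging.

## I. Introduction

This paper asks how much information a controller needs in order to operate a nonlinear continuous-time plant almost optimally. We minimize the control cost plus $2\alpha$ times the information that the input carries about the disturbances. The sensor is part of the design.

Our starting point is the work of Tanaka, Zinage, Ugrinovskii and Skoglund [1]. They minimize this criterion for a Gauss-Markov source by designing the gain of a linear Gaussian channel, and they list controlled sources as future work. For a scalar source with drift coefficient $a$ and unit noise, their stationary cost is $2\sqrt\alpha+2a\alpha$ when the optimal gain is unsaturated. The associated Kalman-Bucy gain is proportional to the noise intensity, which the receiver knows in advance.

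For a nonlinear plant, the receiver generally does not know this intensity. The volatility of the optimal input can depend on state components that the input does not reveal. Heuristically, an error $\Delta$ in the volatility costs about $\sqrt\alpha\,\Delta^2$, while tracking the volatility to that accuracy costs about $\alpha/\Delta^2$. The two balance at order $\alpha^{3/4}$. We prove that no sensor avoids this cost and find its exact coefficient.

For linear plants, the trade-off between information and cost is developed in [3], [4] in discrete time, and related continuous-time results appear in [2], [5], [6]. For nonlinear plants in discrete time, Atay, Chandrasekaran and Kostina [7] show that minimum directed information determines the operational bit rate up to a logarithmic gap. Their characterization leaves an optimization over causal policies. Leighton et al. [8] bound the required information by the entropy production of the passive dynamics, and Miao and Zhang [9] propose linear-quadratic approximations. Dereich [10] obtains first-order asymptotics for noncausal coding of diffusions.

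The $\sqrt\alpha$ term below is what freezing coefficients in the linear theory predicts. The contribution of this paper is the next term, which to our knowledge is new. Related scalings occur in volatility estimation from a *given* observation process [11], [12], and adapting a step size from past outputs is a classical idea [13]. Our proofs use the relation between Shannon and Fisher information [14], perturbed test functions [15] and Stein's identity [16]. Occupation measures were used for lower bounds in tracking problems in [17].

### A. Contribution of this paper

Under Assumption 1 below, we establish the following.

1. We determine the optimal value up to $o(\alpha^{3/4})$ (Theorem 1). This gives a two-term expansion of the minimum information needed for a small excess cost (Corollary 1).
2. We construct a channel and a filter that attain the expansion. The sender communicates the volatility error by modulating it onto the receiver's own recent observations (Section IV).
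3. We prove a matching converse for all causal controls, with no Gaussian, Markov or continuity restriction on the sensor (Section V).

### B. Notation

Information is measured in nats. We write $\mathbb E\!\int X$ for $\mathbb E\int_0^TX_t\,dt$. A dot denotes the Euclidean or Frobenius inner product, and $\mathbb S^m$ is the space of symmetric $m\times m$ matrices. The derivative of $F$ in the state direction $v$ is $\partial_xF[v]$. Constants $C$ may change from line to line and do not depend on $\alpha$.

## II. Problem formulation

### A. System description

The plant is
$$dx_t=\big(f(t,x_t)+G(t,x_t)u_t\big)dt+B(t,x_t)\,dw_t,\qquad t\in[0,T],\tag{1}$$
with $x_t,w_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $x_0\sim\mathcal N(0,X_0)$, $X_0\succ0$.

A control is *admissible* if $\mathbb E\!\int|u|^2<\infty$ and it is progressively measurable for some filtration $\mathcal F_t$ in which $w$ is a standard Wiener process and $x_0$ is $\mathcal F_0$-measurable. The filtration may contain any sensor noise or randomization. Unlike [1], we place no bound on channel gains.

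### B. Performance criteria

*1) Control cost:* The first criterion is
$$J(u)=\mathbb E\!\int\big(\ell(t,x_t)+|u_t-\varphi(t,x_t)|^2\big)+\mathbb E\,\ell_T(x_T).$$
Taking $G=0$ and $\ell=\ell_T=0$ gives mean-square estimation of $\varphi(t,x_t)$.

*2) Information:* The second criterion is
$$I(u)=I\big(x_0,w_{[0,T]};\,u_{[0,T]}\big).$$
For invertible $B$ and $G=0$, this is the mutual information used in [1]. For invertible $B$ and controls updated on a fixed time grid, the chain rule identifies it with the directed information from the state path to the input.

### C. Problem setup

We study
$$\mathcal J(\alpha)=\inf_{u\text{ admissible}}\ \big\{J(u)+2\alpha I(u)\big\}.\tag{2}$$

**Assumption 1.**

(i) The function $\ell$ is continuous with at most quadratic growth. The Hamilton-Jacobi-Bellman equation
$$\partial_tV+\tfrac12\operatorname{Tr}(BB^\top\nabla^2V)+\min_u\big\{\ell+|u-\varphi|^2+\nabla V\cdot(f+Gu)\big\}=0,\qquad V(T,\cdot)=\ell_T,$$
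has a $C^{1,2}$ solution whose gradient grows at most linearly. Denote the minimizer by $u^\star=\varphi-\frac12G^\top\nabla V$.

(ii) The functions $G$, $B$ and $B^{-1}$ are smooth and bounded, with bounded derivatives. The functions $f$, $u^\star$ and $f+Gu^\star$ are smooth, and each of their partial derivatives involving $x$ at least once is bounded.

(iii) The matrix $S=(\partial_xu^\star)B$ satisfies $SS^\top\succeq cI$ for some $c>0$.

Let $x^\star$ solve (1) under the feedback $u^\star$, and put $J^\star=\mathbb EV(0,x_0)$.

## III. Main result

Define the following functions of $(t,x)$:
$$\Lambda=(SS^\top)^{1/2},\qquad O=\Lambda^{-1}S,\qquad P=I-O^\top O.$$
Here $\Lambda$ is the volatility of the optimal input, and $P$ projects onto the noise directions that do not move that input. With $P_k$ the $k$-th column of $P$, set
$$N_k=\partial_x\Lambda[BP_k],\qquad \Gamma_{kl}=\operatorname{Tr}(N_k\Lambda^{-1}N_l),\qquad 1\le k,l\le n.$$
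The Gram matrix $\Gamma$ measures how fast the volatility moves in these hidden directions. Finally, let
$$K_1=\mathbb E\!\int\operatorname{Tr}\Lambda(t,x_t^\star),\qquad K_2=\mathbb E\!\int\operatorname{Tr}\big(\Gamma(t,x_t^\star)^{1/2}\big),\qquad c_\star=(4/3)^{3/4}.$$

**Theorem 1.** Under Assumption 1, as $\alpha\to0$,
$$\mathcal J(\alpha)=J^\star+2K_1\alpha^{1/2}+c_\star K_2\,\alpha^{3/4}+o(\alpha^{3/4}).\tag{3}$$

The upper bound is proved in Section IV and the lower bound in Section V.

**Corollary 1.** Under Assumption 1, the function $R(\Delta)=\inf\{I(u):J(u)\le J^\star+\Delta\}$ satisfies
$$R(\Delta)=\frac{K_1^2}{2\Delta}+\frac{c_\star K_2}{2}\sqrt{\frac{K_1}{\Delta}}+o(\Delta^{-1/2}),\qquad\Delta\to0.$$

*Proof.* For the lower bound, use $\Delta+2\alpha R(\Delta)\ge\mathcal J(\alpha)-J^\star$ with $\sqrt\alpha=\Delta/K_1$.

Randomizing between controls shows that $R$ is convex, and (3) shows that it is finite. Let $-1/(2\alpha)$ be a subgradient at $\Delta$. Since $R$ diverges at zero, $\alpha\to0$ with $\Delta$. For this $\alpha$ the preceding inequality is an equality. Writing $s=\Delta/(K_1\sqrt\alpha)$, we get
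$$R(\Delta)=\frac{K_1^2}{2\Delta}\big(1-(s-1)^2\big)+\Big(\frac{c_\star K_2}{2}+o(1)\Big)\sqrt{\frac{sK_1}{\Delta}}.$$
The lower bound forces $s\to1$, and the upper bound follows. ∎

**Remark 1.** The density of $x_t^\star$ is positive everywhere, and the vectors $BP_k$ span $\ker\partial_xu^\star$. Hence $K_2=0$ if and only if $\Lambda(t,\cdot)$ is locally constant on every level set of $u^\star(t,\cdot)$, for all $t$. This holds for linear-quadratic-Gaussian problems and whenever $m=n$.

### A. Example

The new term already appears for the sources of [1]. Take $dx=Ax\,dt+dw$ in $\mathbb R^2$ and estimate $\varphi(x)=x_1+\sin x_2$. Then
$$\Lambda=(1+\cos^2x_2)^{1/2},\qquad \operatorname{Tr}\Gamma^{1/2}=\frac{|\sin x_2\cos x_2|}{(1+\cos^2x_2)^{5/4}},$$
so $K_2>0$.

### B. Scaling and frames

Throughout the proofs,
$$\delta=\alpha^{1/8},\qquad b=\sqrt3,\qquad z_t=u^\star(t,x_t),\qquad e_t=\delta^{-2}(z_t-u_t).$$
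Itô's formula gives $dz=S\,dw+\mu\,dt$, where $\mu=\mu^\star(t,x)+O(\delta^2|e|)$. The function $\mu^\star$ and its first derivatives grow at most linearly.

Divide $[0,T]$ into $\lceil1/\delta\rceil$ equal *frames*. For the frame starting at $\bar t$, let the *packet* $\bar x$ be $x_{\bar t}$ rounded to $\delta^2\mathbb Z^n$. A bar denotes evaluation at the base point $(\bar t,\bar x)$. In particular, $\bar z=u^\star(\bar t,\bar x)$.

Put $d=m(m+1)/2$. By the singular value decomposition, there is a basis $E_1,\dots,E_d$ of $\mathbb S^m$ such that the vectors $\bar n_i=\big(\operatorname{Tr}(E_i\bar\Lambda^{-1}\bar N_k)\big)_{k\le n}$ and their lengths $\nu_i$ satisfy
$$\operatorname{Tr}(E_i\bar\Lambda^{-1}E_j)=1_{i=j},\qquad \bar n_i\cdot\bar n_j=\nu_i^21_{i=j},\qquad \bar S\bar n_i=0,\qquad \sum_i\nu_i=\operatorname{Tr}\bar\Gamma^{1/2}.\tag{4}$$
These objects are uniformly bounded and constant on each frame.

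**Lemma 1.** Every admissible control satisfies $J(u)=J^\star+\delta^4\,\mathbb E\!\int|e|^2$. Suppose that $\mathbb E\!\int|e|^2\le C$ as $\delta\to0$. Then:

(i) $\mathbb E\sup_t|x_t|^2+\mathbb E\!\int|u|^2\le C$, $\ \mathbb E\!\int|x-\bar x|^2\to0$, and $\mathbb E\!\int\sum_i\nu_i\to K_2$.

(ii) The total entropy of the packets is $O(\delta^{-1}\log(1/\delta))$.

(iii) $\mathbb E\!\int\operatorname{Tr}\Lambda(t,x_t)=K_1+\delta^2\,\mathbb E\!\int c_1(t,x_t)\cdot e_t$, where $c_1$ is a fixed bounded continuous function with bounded $x$-derivative.

*Proof.* The identity for $J$ follows by applying Itô's formula to $V$ and completing the square.

The drift in (1) equals $f+Gu^\star-\delta^2Ge$. Gronwall's inequality therefore gives $\mathbb E\sup_t|x_t-x_t^\star|^2\le C\delta^4$, which implies (i). A random vector in $\delta^2\mathbb Z^n$ with bounded second moment has entropy $O(\log(1/\delta))$, which gives (ii).

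For (iii), let $V_1(t,x)=\mathbb E\big[\int_t^T\operatorname{Tr}\Lambda(s,x_s^\star)ds\mid x_t^\star=x\big]$. By Assumption 1, this function is $C^{1,2}$ with bounded first and second $x$-derivatives. Itô's formula for $V_1(t,x_t)$ gives the claim with $c_1=-G^\top\nabla V_1$. ∎

## IV. Optimal solution: Achievability

### A. Channel and filter

Fix $\eta>0$ and set $\gamma_i=\sqrt{2b}\,(\nu_i+\eta)$. Constants in this section may depend on $\eta$.

On a given frame, let $\bar R:\mathbb R^m\to\mathbb S^m$ be the linear map $v\mapsto\partial_x\Lambda[BO^\top\Lambda^{-1}v]$, evaluated at the base point. Define scalar functions $\theta_i$ by
$$\Lambda(t,x)=\bar\Lambda+\bar R\big(u^\star(t,x)-\bar z\big)+\sum_i\theta_i(t,x)E_i.$$
The vector $n_i=B^\top\nabla\theta_i$ equals $\bar n_i$ at the base point.

The controller receives each packet $\bar x$ and the output of the $m$-dimensional channel
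$$dy=\delta^{-2}h\,dt+dv,$$
where $v$ is an independent Wiener process. At the start of a frame it sets $u=\bar z$, $\rho_i=0$ and $\hat\theta_i=0$. It then runs
$$du=\hat\Lambda\,dy,\qquad d\rho_i=-\delta^{-4}b\bar\Lambda\rho_i\,dt+\delta^{-2}E_i\,dy,\qquad d\hat\theta_i=\gamma_i\,\rho_i\cdot dy.\tag{5}$$
The gain $\hat\Lambda$ is the projection of $\bar\Lambda+\bar R(u-\bar z)+\sum_i\hat\theta_iE_i$ onto a fixed set $\{M:C^{-1}I\preceq M\preceq CI\}$. This set is chosen to contain a uniform neighborhood of the range of $\Lambda$. Thus the first filter in (5) tracks the optimal input, and the last tracks its volatility.

The sender observes $x$ and $y$. It forms
$$D_i=\delta^{-1}(\theta_i-\hat\theta_i),\qquad \rho_D=\sum_iD_i\rho_i,\qquad \xi=e-\delta\rho_D,\qquad H=b\Lambda^{-1}\bar\Lambda,$$
and transmits
$$h=\xi+\delta H\rho_D.\tag{6}$$

We add a safeguard. Let $\tau$ be the first time in the frame at which $|x-\bar x|\ge\delta^{1/4}$ or one of $|x|,|e|,|\rho|,|D|$ is at least $\delta^{-c_0}$. If there is no such time, $\tau$ is the end of the frame. The small constant $c_0>0$ is fixed below. From $\tau$ to the end of the frame, the sender uses $h=e$.

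For small $\delta$, we always have $|h-e|\le1$. Before $\tau$ the projection is inactive, and
$$\hat\Lambda=\Lambda-\delta\sum_iD_iE_i-\delta^2\bar Re.\tag{7}$$

By Girsanov's theorem, the relative entropy of the law of $(x_0,w,y)$ with respect to that of $(x_0,w,v)$ is at most $\frac12\delta^{-4}\mathbb E\!\int|h|^2$. This bounds $I(x_0,w;y)$; compare [18]. Since $u$ is a function of $y$ and the packets, Lemma 1 and the moment bound (9) below give
$$J(u)+2\alpha I(u)\le J^\star+\delta^4\,\mathbb E\!\int(|e|^2+|h|^2)+o(\delta^6).\tag{8}$$

### B. Error dynamics

Within a frame,
$$\delta^2de=-\delta^{-2}\hat\Lambda h\,dt+\mu\,dt+S\,dw-\hat\Lambda\,dv,$$
and $|e|\le C$ at its start. The drifts of $e$ and $\rho$ are restoring at rate of order $\delta^{-4}$. Itô's formula for even powers and Gronwall's inequality give
$$\sup_t\mathbb E\big(|x_t|^p+|e_t|^p+|\rho_t|^p\big)\le C_p\qquad\text{for every }p.\tag{9}$$
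Apply the Burkholder-Davis-Gundy inequality to $e$ and $\rho$ on intervals of length $\delta^4$, and to $x$ on a frame. It follows that the probability that $x$, $e$ or $\rho$ triggers the safeguard is $O(\delta^p)$ for every $p$.

In the following calculations, $t<\tau$. We write $\tilde O(\delta^p)$ for a term bounded by $\delta^p$ times a polynomial in $|x|,|e|,|\rho|,|D|$. Only finitely many polynomials occur. We choose $c_0$ so that all of them are $O(\delta^{-1/8})$.

From (5),
$$dD_i=\delta^{-1}(n_i\cdot dw-\gamma_i\rho_i\cdot dv)-\delta^{-3}\gamma_i\,\rho_i\cdot h\,dt+\tilde O(\delta^{-1})dt.\tag{10}$$
Put $M=\bar Re+\sum_i\gamma_i\rho_i\rho_i^\top$. The product rule for $\rho_D$, together with (6) and (7), yields
$$\begin{aligned}\delta^2d\xi={}&-\delta^{-2}\Lambda\xi\,dt+\Big(S-\delta^2\sum_i\rho_in_i^\top\Big)dw-(\Lambda-\delta^2M)\,dv\\&+\Big(Mh+\mu+\sum_i\gamma_iE_i\rho_i+\tilde O(\delta^2)\Big)dt.\end{aligned}\tag{11}$$
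The choice of $H$ has cancelled the drift term of order $\delta^{-1}$.

### C. Averaging

For fixed $\Lambda$, let $\mathcal L$ be the generator of
$$d\xi=-\Lambda\xi\,ds+\Lambda(dw'-dv),\qquad d\rho_i=-b\bar\Lambda\rho_i\,ds+E_i(\xi\,ds+dv),$$
where $w'$ and $v$ are independent Wiener processes. Let $\langle\cdot\rangle$ denote expectation under the stationary law. The Lyapunov equation shows that $\xi\sim\mathcal N(0,\Lambda)$ is independent of $\rho$ and that
$$\langle\rho_i\cdot\rho_j\rangle=\int_0^\infty\operatorname{Tr}\big(E_i\exp(-2b\bar\Lambda s)E_j\big)ds=\frac{1_{i=j}}{2b}.\tag{12}$$

We use two kinds of test function $g(D)$. If $g$ is a polynomial, put $W=1$. If $g$ is a polynomial times a derivative of $\sum_i\cosh D_i$, put $W=\sum_i\cosh D_i$. We write $X\simeq X'$ if, before $\tau$,
$$(X-X')\,dt=dZ+d(\text{martingale})+O(\delta^{1/8}W)\,dt,\qquad |Z|\le C\delta^{5/2}W.$$

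**Lemma 2.** Let $\Pi(\xi,\rho)$ be a polynomial whose coefficients are smooth functions of $\Lambda$. They may also depend on the base point, with at most polynomial growth.

(i) $g\Pi\simeq g\langle\Pi\rangle$.

(ii) If $\Pi$ is bilinear in $\xi$ and $\rho$, then $\delta^{-1}g\Pi\simeq0$.

*Proof.* The drift matrix of $\mathcal L$ is uniformly Hurwitz. Hence $\mathcal L$ is invertible on polynomials of bounded degree modulo constants, and $\mathcal L\Phi=\langle\Pi\rangle-\Pi$ has a polynomial solution depending smoothly on $\Lambda$. By (5), (10) and (11), the drift of $\delta^4g\Phi$ is $g\mathcal L\Phi+\tilde O(\delta)W$. This proves (i).

In case (ii), $\langle\Pi\rangle=0$. The span of the bilinear forms, the quadratic forms in $\xi$ and the constants is invariant under $\mathcal L$. Thus $\Phi$ lies in this span, and $\Phi_y:=\sum_lE_l\nabla_{\rho_l}\Phi$ is a linear function of $\xi$ alone. Since $Sn_j=O(\delta^{1/4})$, the drift of $\delta^3g\Phi$ is
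$$-\delta^{-1}g\Pi+g\,(H\rho_D)\cdot\Phi_y-\sum_j\gamma_j\,\partial_jg\;\rho_j\cdot\big(\Phi\xi-\Lambda\nabla_\xi\Phi+\Phi_y\big)+\tilde O(\delta^{1/4})W.$$
Under the stationary law, $\Phi_y$ has conditional mean zero given $\rho$. So does $\Phi\xi-\Lambda\nabla_\xi\Phi$, by Gaussian integration by parts. Part (i) removes the two middle terms, which proves (ii). ∎

### D. Proof of the upper bound

By (4), (10), (12) and Lemma 2,
$$\text{drift of }\delta^2g(D)\ \simeq\ \sum_i\Big[-\frac{\gamma_i}2D_i\,\partial_ig+\frac{\nu_i^2+(\nu_i+\eta)^2}{2}\,\partial_i^2g\Big].\tag{13}$$

First take $g=W=\sum_i\cosh D_i$. The right side of (13) is at most $C-W$, and $D=O(\delta)$ at the start of a frame. Therefore $\mathbb EW(D_\tau)\le C/\delta$. So $D$ also triggers the safeguard with probability $O(\delta^p)$ for every $p$. By (9), the intervals after $\tau$ contribute negligibly to (8).

Write $\int'$ for integration over the intervals before $\tau$. Take $g=D_i^2/\gamma_i$ in (13) and sum over the $O(1/\delta)$ frames. The boundary terms tend to zero, and
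$$\mathbb E\!\int' D_i^2\le\frac{2}{\sqrt{2b}}\,\mathbb E\!\int(\nu_i+\eta)+o(1).\tag{14}$$

Next, (11) shows that the drift of $\delta^2\xi^\top\Lambda^{-1}\xi$ is
$$2\delta^{-2}(\operatorname{Tr}\Lambda-|\xi|^2)+2\big(\xi^\top\Lambda^{-1}M_0\xi-\operatorname{Tr}M_0\big)+\Pi_1+\tilde O(\delta^{1/4}).$$
Here $M_0=\bar R\xi+\sum_i\gamma_i\rho_i\rho_i^\top$, and $\Pi_1$ is a linear form in $(\xi,\rho)$ with coefficients frozen at the base point. The two middle terms have stationary mean zero. Indeed, $\Pi_1$ and the terms containing $\bar R\xi$ are odd, and $\langle\xi^\top\Lambda^{-1}\rho_i\rho_i^\top\xi\rangle=\langle|\rho_i|^2\rangle$. Lemma 2(i) gives
$$\mathbb E\!\int'(|\xi|^2-\operatorname{Tr}\Lambda)=o(\delta^2).\tag{15}$$

Finally, before $\tau$,
$$|e|^2+|h|^2=2|\xi|^2+2\delta\,\xi\cdot(I+H)\rho_D+\delta^2\big(|\rho_D|^2+|H\rho_D|^2\big).$$
The cross term contributes $o(\delta^2)$ by Lemma 2(ii). The last bracket is $\simeq(1+b^2)|D|^2/(2b)$. With (14) and (15), we obtain
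$$\mathbb E\!\int(|e|^2+|h|^2)\le2\,\mathbb E\!\int\operatorname{Tr}\Lambda+\delta^2\,\frac{2(1+b^2)}{(2b)^{3/2}}\,(K_2+\eta\,d\,T)+o(\delta^2).\tag{16}$$
The fraction is minimized at $b=\sqrt3$, where it equals $c_\star$.

Freezing $c_1$ at the base point and using Lemma 2(i) gives $\mathbb E\!\int c_1\cdot e\to0$. Hence $\mathbb E\!\int\operatorname{Tr}\Lambda=K_1+o(\delta^2)$ by Lemma 1(iii). Substitute (16) into (8), let $\delta\to0$, and then let $\eta\to0$. This proves the upper bound in (3). ∎

## V. Optimal solution: Converse

We show that any nearly optimal input reveals the volatility through its own fluctuations. To quantify this, we build a volatility estimator from the input and use it as a test function for the conditional density of the state.

### A. Reduction to Fisher information

Call a control *simple* if it takes finitely many values and changes only on a deterministic finite grid containing the frame boundaries. Simple controls suffice in (2). To see this, replace $u$ on each grid interval by a quantized average of $u$ over the preceding interval. This does not increase $I$. The approximations converge in $L^2$ as the grid and quantizer are refined. The states, and hence $J$, converge by a localized Gronwall estimate and uniform integrability.

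For each $\delta$, fix a simple control within $\delta^7$ of the infimum. By Section IV, $\mathbb E\!\int|e|^2\le C$, so Lemma 1 applies.

Let $\mathcal H_t$ be generated by the inputs and packets up to time $t$. The packets now serve only in the analysis. Let $p_t$ be the conditional density of $x_t$ given $\mathcal H_t$, and define the score
$$\beta_t=-B^\top\nabla\log p_t(x_t).$$

**Lemma 3.** $\ 2I(u)\ge\mathbb E\!\int|\beta|^2-C\delta^{-1}\log(1/\delta)$.

*Proof.* Each $\mathcal H_t$ is generated by a countable partition of finite entropy. On any atom, the state coincides with the solution for a fixed open-loop input. Hence $p_t$ is bounded and has Gaussian tails. Between grid points it is a smooth positive solution of the Fokker-Planck equation. Multiplying that equation by $-\log p_t$ and integrating by parts gives the classical identity for the differential entropy $\mathsf h$:
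$$\frac{d}{dt}\mathsf h(x_t|\mathcal H_t)=\frac12\mathbb E|\beta_t|^2+\mathbb E\Big[\operatorname{div}(f+Gu_t)-\frac12\sum_{k,l}\partial_k\partial_l(BB^\top)_{kl}\Big].$$
The time integral of the last expectation is $O(1)$.

At a grid point $s$, the entropy falls by the mutual information between $x_s$ and the new data, conditional on the earlier data. The state $x_s$ is a function of $(x_0,w)$ and the earlier inputs. By the chain rule, the total fall is at most $I(u)$ plus the entropy of the packets. Since $\mathsf h(x_T|\mathcal H_T)-\mathsf h(x_0)\le C$, Lemma 1(ii) completes the proof. ∎

Set
$$a=\delta^{-1}(e-\delta^2O\beta),\qquad q=\delta P\beta.$$
Consider an $\mathcal H_t$-measurable vector field $X$ that is $C^1$ in $x$ and, with its derivative, grows at most linearly. Integration by parts gives $\mathbb E[\beta\cdot X\mid\mathcal H_t]=\mathbb E[\operatorname{div}(BX)\mid\mathcal H_t]$. For the fields used below, it follows that
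$$\mathbb E\!\int e\cdot F=\delta\,\mathbb E\!\int a\cdot F+\delta^2\,\mathbb E\!\int\operatorname{div}(BO^\top F),\tag{17}$$
$$\mathbb E\!\int q\cdot X=\delta\,\mathbb E\!\int\operatorname{div}(BPX).\tag{18}$$

Expanding the squares and differentiating, we find
$$\delta^4|e|^2+\delta^8|\beta|^2=\delta^6\big(|a|^2+|q|^2+2\beta\cdot O^\top e\big),\qquad \operatorname{div}(BO^\top e)=\delta^{-2}\operatorname{Tr}\Lambda+c_2\cdot e,$$
where $c_2$ is bounded with bounded derivatives. By (17), $\mathbb E\!\int(c_1+c_2)\cdot e=O(\delta)(1+\|a\|_{L^2})$. Lemmas 1 and 3 now give
$$J(u)+2\alpha I(u)\ge J^\star+2\delta^4K_1+\delta^6\Big[\mathbb E\!\int(|a|^2+|q|^2)-C\delta\|a\|_{L^2}-o(1)\Big].\tag{19}$$
The upper bound in (3) implies $\|a\|_{L^2}\le C$. It remains to prove
$$\liminf_{\delta\to0}\ \mathbb E\!\int(|a|^2+|q|^2)\ge c_\star K_2.\tag{20}$$

### B. A filter bank driven by the input

On each frame, rotate coordinates in $\mathbb R^m$ so that $\bar\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Identify $\mathbb R^{m\times m}$ with $\mathbb R^{m^2}$, and define linear maps $A$ and $U$ by
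$$(Ar)_{kl}=b\lambda_kr_{kl},\qquad (Ue)_{kl}=e_l/\lambda_l.$$
Let $\dot Y=\delta^{-4}A(Uu-Y)$, with $Y=U\bar z$ at the start of the frame. Put
$$r=\delta^{-2}(Uu-Y),\qquad \zeta=r+Ue.$$
Then $r_t$ is $\mathcal H_t$-measurable, and
$$d\zeta=-\delta^{-4}Ar\,dt+\delta^{-2}U(S\,dw+\mu\,dt).$$
Apply Itô's formula to $\delta^4|\zeta|^2$. Since $r=\zeta-Ue$ and $|\zeta|\le C$ at each frame start,
$$\mathbb E\!\int(|\zeta|^2+|r|^2)+\delta^4\sum_{\text{frames}}\mathbb E|\zeta_{\rm end}|^2\le C.\tag{21}$$

For a given $\Lambda$, let $Q$ solve $AQ+QA=U\Lambda^2U^\top$, and put $\Sigma=Q+U\Lambda U^\top$. In this section, $\langle\cdot\rangle_\Lambda$ denotes expectation for independent $r\sim\mathcal N(0,Q)$ and $e\sim\mathcal N(0,\Lambda)$. For a scalar function $\Phi(\zeta)$ and an $\mathbb R^m$-valued function $F(r,e)$, define
$$\mathcal G\Phi=\tfrac12\operatorname{Tr}(U\Lambda^2U^\top\nabla^2\Phi)-Ar\cdot\nabla\Phi,\qquad \mathcal SF=e\cdot F-\operatorname{Tr}(\Lambda\,\partial_eF).$$

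**Lemma 4.** For every trigonometric polynomial $\psi(r)$ there are smooth functions $\Phi(\zeta;\Lambda)$ and $F(r,e;\Lambda)$ such that
$$\psi-\langle\psi\rangle_\Lambda=-\mathcal G\Phi+\mathcal SF.\tag{22}$$
Uniformly over the range of $\Lambda$, the functions $F$, $\nabla\Phi$ and their derivatives are bounded. The function $\Phi$ and its $\Lambda$-derivatives are $O(1+|\zeta|)$.

*Proof.* By linearity, it suffices to treat $\psi=\exp(\mathrm i\omega\cdot r)$. Put $\omega_s=\exp(-As)\omega$ and $\sigma=\omega^\top U\Lambda U^\top\omega$. Define
$$\Phi=\langle\psi\rangle_\Lambda\int_0^\infty\Big[\exp\big(\mathrm i\omega_s\cdot\zeta+\tfrac12\omega_s^\top\Sigma\omega_s\big)-1\Big]ds,$$
$$\tilde F=\mathrm iU^\top\omega\int_0^1\exp\big(\mathrm i\omega\cdot(r+sUe)+\tfrac12s^2\sigma\big)ds,\qquad F=U^\top A\nabla\Phi-\tilde F.$$
A direct calculation gives
$$\mathcal G\Phi-\mathcal S(U^\top A\nabla\Phi)=\operatorname{Tr}(\Sigma A\nabla^2\Phi)-A\zeta\cdot\nabla\Phi.$$
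The operator on the right acts on the integrand of $\Phi$ as $d/ds$. So this expression equals $\langle\psi\rangle_\Lambda-\exp(\mathrm i\omega\cdot\zeta+\sigma/2)$. Likewise, the integrand of $\mathcal S\tilde F$ is an $s$-derivative, and $\mathcal S\tilde F=\exp(\mathrm i\omega\cdot\zeta+\sigma/2)-\psi$. These two identities give (22). The bounds follow from the exponential decay of $\omega_s$. ∎

### C. Volatility statistics

For $i\le d$, define
$$\psi_i^0(r)=b\sum_{k,l}\lambda_k(E_i)_{kl}\,r_{kl}r_{lk},\qquad (\rho_i)_k=\sum_l(E_i)_{kl}\,r_{kl}.$$
Since (21) controls only second moments, we truncate. Fix $\kappa>0$, and let $\psi_i$ be $\psi_i^0$ with each $r_{kl}$ replaced by $\kappa^{-1}\sin(\kappa r_{kl})$. Let $(\Phi_i,F_i')$ be the pair constructed for $\psi_i$ in Lemma 4.

Expand those formulas to second order in $\omega$. As $\kappa\to0$, we obtain
$$\Phi_i\to\Phi_i^0=\tfrac12\sum_{k,l}(E_i)_{kl}\,\zeta_{kl}\zeta_{lk}+\text{const},$$
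$$F_i'\to U^\top A\nabla\Phi_i^0(\zeta)-U^\top\nabla\psi_i^0(r+\tfrac12Ue)=-b\rho_i+\Omega_ie,$$
where $\Omega_i=\frac b2(\bar\Lambda^{-1}E_i-E_i\bar\Lambda^{-1})$. The convergence holds in Gaussian $L^2$, uniformly in the bounded parameters.

Since $\Omega_i$ is antisymmetric, $\mathcal S$ annihilates the bounded field $\exp(-\kappa^2e^\top\Lambda^{-1}e)\,\Omega_ie$. Subtract this field from $F_i'$ and call the result $F_i$. The pair $(\Phi_i,F_i)$ still satisfies the conclusions of Lemma 4, and $F_i\to-b\rho_i$.

At $\Lambda=\bar\Lambda$, we have $\langle r_{kl}r_{k'l'}\rangle_{\bar\Lambda}=1_{l=l'}/\big(b(\lambda_k+\lambda_{k'})\big)$. Wick's formula and (4) give
$$\langle F_i\cdot F_j\rangle_{\bar\Lambda}=\frac b2\,1_{i=j}+o_\kappa(1),\qquad \big\langle\Phi_i\,(\psi_i-\langle\psi_i\rangle_{\bar\Lambda})\big\rangle_{\bar\Lambda}=\frac1{4b}+o_\kappa(1).\tag{23}$$
Here $o_\kappa(1)$ tends to zero with $\kappa$, uniformly in $\delta$ and the frame.

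We now define the counterparts of $\theta_i$, $n_i$ and $D_i$ from Section IV. Put $\theta_i(t,x)=\langle\psi_i\rangle_{\Lambda(t,x)}$. As a function of $\Lambda$, it converges in $C^1$ as $\kappa\to0$ to
$$\langle\psi_i^0\rangle_\Lambda=\tfrac12\operatorname{Tr}(\bar\Lambda^{-1}E_i\bar\Lambda^{-1}\Lambda^2).$$
The derivative of this limit at $\bar\Lambda$ is $M\mapsto\operatorname{Tr}(E_i\bar\Lambda^{-1}M)$.

Let $l_i$ be the value of $\Lambda^{-1}OB^\top\nabla\theta_i$ at the base point, and put $n_i=B^\top\nabla(\theta_i-l_i\cdot u^\star)$. At the base point,
$$Sn_i=0,\qquad n_i=\bar n_i+o_\kappa(1).\tag{24}$$

Set $\gamma_i=\sqrt{2b}\,\nu_i$. Define an $\mathcal H_t$-adapted estimator $\hat\theta_i$ and its scaled error by
$$\frac{d\hat\theta_i}{dt}=\delta^{-2}\gamma_i\big(\psi_i(r)-l_i\cdot u-\hat\theta_i\big),\qquad D_i=\delta^{-1}(\theta_i-l_i\cdot z-\hat\theta_i).$$
Start each frame from $\hat\theta_i=\bar\theta_i-l_i\cdot\bar z$, so that initially $D_i=O(\delta)$. With $\tilde\psi_i=\psi_i-\theta_i$, we have
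$$dD_i=\delta^{-1}n_i\cdot dw-\gamma_i\big(\delta^{-3}\tilde\psi_i+\delta^{-2}D_i\big)dt+\delta^{-1}O(1+|x|+|e|)\,dt.\tag{25}$$

### D. Averaging for an arbitrary sensor

Fix $L>0$. Put $\chi(s)=L\tanh(s/L)$, $\chi_i=\chi(D_i)$ and $\chi_i'=\chi'(D_i)$. Limits in the next lemma are taken as $\delta\to0$, with $\kappa$ and $L$ fixed.

**Lemma 5.** Let $g$ be a polynomial of fixed degree in $\chi_1,\dots,\chi_d$, whose coefficients are bounded functions of the base point.

(i) If $\psi$ is a trigonometric polynomial and $(\Phi,F)$ satisfies the conclusions of Lemma 4 uniformly over frames, then
$$\delta^{-1}\mathbb E\!\int g\,(\psi-\langle\psi\rangle_\Lambda)=\mathbb E\!\int\Big[g\,a\cdot F-\sum_j\gamma_j\,\partial_{D_j}g\;\Phi\,\tilde\psi_j\Big]+o(1).$$

(ii) Let $\Pi$ be a continuous function of $(r,e,\Lambda,\bar\Lambda,E_1,\dots,E_d)$ that is $O(1+|r|+|e|)$. Then $\mathbb E\!\int g\,(\Pi-\langle\Pi\rangle_{\bar\Lambda})\to0$, where $\Lambda$ is set to $\bar\Lambda$ inside the average.

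*Proof.* The function $g$, its derivatives and the products $D_j\partial_{D_j}g$ are bounded. By (24) and Lemma 1(i), $Sn_j$ and $On_j$ tend to zero in $L^2$ over time and probability.

By (25), the drift of $\delta^3g\Phi$ is
$$\delta^{-1}g\,\mathcal G\Phi+\sum_j\partial_{D_j}g\,\big(USn_j\cdot\nabla\Phi-\gamma_j\Phi\tilde\psi_j\big)+O(\delta)(1+|\zeta|)(1+|x|+|e|).$$
The remainder includes all terms caused by the variation of $\Lambda$. By (21) and the Cauchy-Schwarz inequality, the expected boundary terms sum to $O(\delta^{1/2})$. Therefore
$$\delta^{-1}\mathbb E\!\int g\,\mathcal G\Phi=\mathbb E\!\int\sum_j\gamma_j\,\partial_{D_j}g\;\Phi\tilde\psi_j+o(1).\tag{26}$$

When we differentiate in $x$, the $\mathcal H_t$-measurable quantities $u$, $r$ and $\hat\theta$ are held fixed. Since $SO^\top=\Lambda$,
$$\operatorname{div}(BO^\top gF)=\delta^{-2}g\operatorname{Tr}(\Lambda\,\partial_eF)+\delta^{-1}\sum_j\partial_{D_j}g\;(On_j)\cdot F+O(1).$$
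Thus (17) gives
$$\delta^{-1}\mathbb E\!\int g\,\mathcal SF=\mathbb E\!\int g\,a\cdot F+o(1).\tag{27}$$
This holds for every smooth bounded $F$ with bounded derivatives. Equations (22), (26) and (27) prove (i).

For (ii), draw $t$ uniformly from $[0,T]$. Let $\varpi$ collect $\bar\Lambda$, the $E_i$, the coefficients of $g$ and the $\chi_i$. It takes values in a compact set. The laws of $(\varpi,r,e)$ are tight and have bounded second moments, and $\Lambda-\bar\Lambda\to0$ in probability.

Consider any limit law. Multiply (i) by $\delta$, take $\psi=\exp(\mathrm i\omega\cdot r)$, and let the test function range over polynomials in $\varpi$. This shows that $r$ has conditional law $\mathcal N(0,Q(\bar\Lambda))$ given $\varpi$. Multiplying (27) by $\delta$ shows that, given $(\varpi,r)$, the vector $e$ satisfies Stein's identity for $\mathcal N(0,\bar\Lambda)$. That identity characterizes this law. Uniform integrability now proves (ii). ∎

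### E. Proof of the lower bound

Fix $\eta>0$, and let $\sum'$ run over the indices with $\nu_i\ge\eta$ on the current frame. Below, $\epsilon$ denotes any error that vanishes when first $\delta\to0$ and then $\kappa\to0$.

Apply Itô's formula to $\delta^2\sum'\gamma_i^{-1}L^2\log\cosh(D_i/L)$. This function is nonnegative and is $O(\delta^4)$ at each frame start. By (25),
$$\mathbb E\!\int{\sum}'D_i\chi_i\le\mathbb E\!\int{\sum}'\Big[\frac{|n_i|^2}{2\gamma_i}\chi_i'-\delta^{-1}\chi_i\tilde\psi_i\Big]+\epsilon.$$
Lemma 5(i) replaces $-\delta^{-1}\chi_i\tilde\psi_i$ by $-\chi_i\,a\cdot F_i+\gamma_i\chi_i'\Phi_i\tilde\psi_i$. Since $\chi_i'=1-\chi_i^2/L^2$, Lemma 5(ii) applies to the last term. Use (23), (24) and
$$\frac{\nu_i^2}{2\gamma_i}+\frac{\gamma_i}{4b}=\frac{\nu_i}{\sqrt{2b}}.$$
With $\mathsf F=\sum'\chi_iF_i$, we obtain
$$-\mathbb E\!\int a\cdot\mathsf F\ \ge\ \mathbb E\!\int{\sum}'\Big[D_i\chi_i-\frac{\nu_i}{\sqrt{2b}}\chi_i'\Big]-\epsilon.$$

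Lemma 5(ii) and (23) also give $\mathbb E\!\int|\mathsf F|^2=\frac b2\,\mathbb E\!\int\sum'\chi_i^2+\epsilon$. Expanding $|a+\mathsf F/b|^2\ge0$ therefore yields
$$\mathbb E\!\int|a|^2\ge\mathbb E\!\int{\sum}'\Big[\frac2bD_i\chi_i-\frac{2\nu_i}{b\sqrt{2b}}\chi_i'-\frac1{2b}\chi_i^2\Big]-\epsilon.\tag{28}$$

Next take $X=\sqrt{b/2}\,\sum'\chi_i\bar n_i/\nu_i$ in (18). Using $|q|^2\ge2q\cdot X-|X|^2$, together with (4) and (24), we get
$$\mathbb E\!\int|q|^2\ge\mathbb E\!\int{\sum}'\Big[\sqrt{2b}\,\nu_i\chi_i'-\frac b2\chi_i^2\Big]-\epsilon.\tag{29}$$

For $b=\sqrt3$,
$$\frac1{2b}+\frac b2=\frac2b,\qquad \sqrt{2b}-\frac{2}{b\sqrt{2b}}=c_\star.$$
Adding (28) and (29) gives
$$\mathbb E\!\int(|a|^2+|q|^2)\ge\mathbb E\!\int{\sum}'\Big[c_\star\nu_i\chi_i'+\frac2b\big(D_i\chi_i-\chi_i^2\big)\Big]-\epsilon.$$

Put $s=\chi_i/L$. Then $\chi_i'=1-s^2$. Since $s\operatorname{artanh}s\ge s^2+s^4/3$, we also have $D_i\chi_i-\chi_i^2\ge L^2s^4/3$. Each bracket is therefore at least $c_\star\nu_i-C/L^2$, with $C$ independent of $L$, $\kappa$ and $\eta$.

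By Lemma 1(i), the left side of (20) is at least $c_\star K_2-C\eta-C/L^2$. Letting $L\to\infty$ and $\eta\to0$ proves (20). Together with (19), this completes the proof of Theorem 1. ∎

## VI. Future work

We determined the value of minimum-information control up to $o(\alpha^{3/4})$ under Assumption 1. Several questions remain open.

1. The gain of the volatility filter is itself unknown to the receiver. Repeating the heuristic of Section I suggests further terms of order $\alpha^{7/8},\alpha^{15/16},\dots$ when the state has enough hidden directions. We have not proved this.
2. Our proof does not cover feedback laws whose Jacobian loses rank, input constraints, state-dependent input weights or infinite horizons.
3. The channel gain in (6) is of order $\alpha^{-1/2}$. It remains to determine how (3) changes when a gain constraint like that of [1] is active at this scale.
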